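# On recovering the spectrum of an incoherent signal of proportional rank under unknown, weakly dependent noise

Claude

*Autonomous unpublished manuscript*

### with an application to high-frequency data driven by many weak factors

**Abstract.** We study whether the spectrum of a signal can be recovered from one $p\times n$ information-plus-noise matrix, $p\asymp n$, when the noise has unknown variances, unknown correlations and an unknown pattern of dependence. The noise is a linear transformation of independent variables with bounded third moments, and its covariances are absolutely summable. The signal has bounded norm, and its rank may be proportional to $p$.

We construct a uniformly consistent estimator of the signal spectrum under one further condition. No vector in the row or column space of the signal may put more than a fraction $\mu<1/2$ of its squared length on $d_p$ coordinates, where $d_p\to\infty$ arbitrarily slowly. For $\mu>1/2$ no uniformly consistent estimator exists. If the noise nearly decouples over known blocks and the condition holds for these blocks, the minimax rate for the singular values is $1/\log p$, the same as under known white noise. The estimator is of minimum-distance type, and we do not study its computation. The main step of the proof compares two competing signals by adding them freely over the algebra of sparse matrices.

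## 1. Introduction and Main Results

### 1.1. Motivation

Suppose that we observe the real $p\times n$ matrix
$$Y=A+n^{-1/2}\varepsilon, \tag{1.1}$$
where $A$ is a deterministic signal and $\varepsilon$ is centered noise. The object of interest is the spectrum of the signal covariance matrix $AA^T$.

Xia and Zheng (2014, 2018) recover this spectrum from that of $YY^T$ when the noise is i.i.d. with known variance. This is the first step in their inference about the integrated covariance matrix from high-frequency prices. They treat unequal variances by estimating them from other data and adding artificial noise until they agree.

Such outside information is often unavailable. If $A$ collects the systematic part of asset returns, then $\varepsilon$ contains the idiosyncratic returns as well as microstructure noise. Idiosyncratic returns are heteroskedastic and are correlated along links that the analyst does not know. This is the approximate factor model of Chamberlain and Rothschild (1983) and Bai and Ng (2002).

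When there are of order $p$ weak factors, no spectral gap separates the two terms in (1.1). Thresholding $YY^T$ does not separate them either, because $AA^T$ has large entries of its own. We show that the signal spectrum can nevertheless be learned from $Y$ alone.

### 1.2. Existing work

Dozier and Silverstein (2007) describe the limiting spectrum of $YY^T$ under white noise. For known noise, the inverse problem is a free deconvolution; see Arizmendi, Tarrago and Vargas (2020). Building on Kong and Valiant (2017), Thépaut and Verzelen (2021) obtain the minimax rate $1/\log p$ for the singular values under known Gaussian white noise. Ying (2025) gives a numerical method for an unknown scalar noise level when the signal spectrum has few atoms.

Unknown variances of independent noise are treated by Zhang, Cai and Wu (2022), Landa and Kluger (2023), Landa et al. (2026) and Bao et al. (2026). Fan, Liao and Mincheva (2013) allow an unknown sparse noise covariance. These works concern low-rank signals or components that stand out from the noise, rather than a bulk of weak components.

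For a matrix observed exactly, Chandrasekaran et al. (2011) study the decomposition into sparse and low-rank parts. Saunderson et al. (2012) discovered the coherence threshold $1/2$ for the decomposition into diagonal and low-rank parts by trace minimization, and they also treat known blocks. Our condition is modeled on theirs. Here, however, no population matrix is observed, and the noise acts nonlinearly on the spectrum.

**Notation.** Let $N=p+n$. For $N\times N$ matrices, $\|\cdot\|$ is the spectral norm, $\tau=N^{-1}\operatorname{tr}$, $\|X\|_2=\tau(X^*X)^{1/2}$ and $\Re X=(X+X^*)/2$. Scalars stand for multiples of the identity. Put
$$H_A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad G_A(\Omega)=(\Omega+iH_A)^{-1}\quad(\Re\Omega>0).$$
With $s_1\ge s_2\ge\cdots$ denoting singular values, our loss is
$$\ell(A,A')=\frac1p\sum_k|s_k(A)-s_k(A')|.$$
If both norms are at most $K$, the Wasserstein distance between the empirical spectral distributions of $AA^T$ and $A'A'^T$ is at most $2K\ell(A,A')$.

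We fix $K\ge2$ and assume $1/K\le p/n\le K$. Constants $c,C>0$ depend only on $K$ and on the parameters $\mu$ and $a$ introduced below.

### 1.3. From signal-plus-noise back to the signal when the noise is unknown

**Assumption A.**

- **(A.i)** $\varepsilon_{ij}=\sum_\alpha c_{ij,\alpha}\zeta_\alpha$, a finite or $L^2$-convergent sum with deterministic coefficients. The $\zeta_\alpha$ are independent, with mean 0, variance 1 and $E|\zeta_\alpha|^3\le K$.
- **(A.ii)** The covariances $\Sigma_{ij,kl}=E\varepsilon_{ij}\varepsilon_{kl}$ satisfy $\max_{i,j}\sum_{k,l}|\Sigma_{ij,kl}|\le K$.

Every centered Gaussian array satisfies (A.i). Condition (A.ii) involves no ordering of the indices, no stationarity and no separability. We write $\Sigma_e=E\varepsilon\varepsilon^T/n$ for the average cross-sectional noise covariance.

**Definition 1.1.** Let $\mathcal I$ be a family of subsets of $\{1,\dots,N\}$. The signal $A$ is *$(\mathcal I,\mu)$-incoherent* if $\sum_{i\in I}u_i^2\le\mu|u|^2$ for all $I\in\mathcal I$ and all $u$ in the range of $H_A$.

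This range is the direct sum of the column and row spaces of $A$. If $P$ is the projection onto it, an equivalent condition is that $|Px|^2\le\mu|x|^2$ whenever $x$ is supported on a member of $\mathcal I$.

**Remark 1.1.** Let $P$ project onto a uniformly random $r$-dimensional subspace of $\mathbb R^d$, with $d\asymp N$. For a fixed unit vector $x$, the quantity $|Px|^2$ deviates from $r/d$ by more than $s$ with probability at most $Ce^{-cds^2}$. The $\sqrt N$-sparse unit vectors have a $1/N$-net of size $\exp(C\sqrt N\log N)$. Hence $|Px|^2=r/d+o_P(1)$ uniformly over them. For sets of size at most $\sqrt N$, incoherence therefore admits generic signals of every rank up to $\mu'\min(p,n)$, for any fixed $\mu'<\mu$.

Let $\Theta(\mathcal I,\mu)$ be the set of pairs $(A,\Sigma)$ such that $\|A\|\le K$, $A$ is $(\mathcal I,\mu)$-incoherent, and $\Sigma$ is a covariance array satisfying (A.ii). This set is compact.

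We now define the estimator. With $W=n^{-1/2}H_\varepsilon$, let $\mathcal S_\Sigma(X)=E(WXW)$ for deterministic $X$. This linear map depends only on $\Sigma$ and preserves positivity. Let $\mathcal T$ be the set of complex $N\times N$ matrices with at most $2\sqrt N$ nonzero entries in each row and column, and put
$$\|X\|_{\mathcal T}=\sup\{|\tau(ZX)|:Z\in\mathcal T,\ \|Z\|\le1\}\le\|X\|_2,$$
$$\mathcal K=\{\Omega\in\mathcal T:\Re\Omega\ge1,\ \|\Omega\|\le2N\}.$$
The discrepancy between the data and a candidate pair is
$$D(A,\Sigma)=\sup_{\Omega\in\mathcal K}\big\|G_Y(\Omega)-G_A\big(\Omega+\mathcal S_\Sigma(G_Y(\Omega))\big)\big\|_{\mathcal T}. \tag{1.2}$$
It is continuous in $(Y,A,\Sigma)$. We let $(\widehat A,\widehat\Sigma)$ be a measurable minimizer of $D$ over the parameter set.

**Theorem 1.1.** *Let $\mu<1/2$, and let $\mathcal I$ consist of all sets of size at most $d_p$, where $d_p\to\infty$. Then, as $p\to\infty$,*
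$$E\,\ell(\widehat A,A)\to0\qquad\text{and}\qquad E\,p^{-1/2}\|\widehat\Sigma_e-\Sigma_e\|_F\to0,$$
*uniformly over $(A,\Sigma)\in\Theta(\mathcal I,\mu)$ and over all noise laws satisfying Assumption A.*

The theorem concerns the singular values of $\widehat A$. It does not assert that $\widehat A$ is close to $A$.

### 1.4. Rates and optimality

Suppose that the rows, and separately the columns, are partitioned into known groups of size at most $\sqrt N$. A *cell* is the product of a row group and a column group. For a fixed $a>0$, consider the condition
$$\frac1{pn}\sum_{(i,j),(k,l)\text{ in different cells}}|\Sigma_{ij,kl}|\le Kp^{-a}. \tag{1.3}$$
It allows any dependence within cells that is compatible with (A.ii). With groups of $\lfloor\sqrt N\rfloor$ consecutive indices and suitable $K$ and $a$, it also holds whenever $|\Sigma_{ij,kl}|=O((1+|i-k|+|j-l|)^{-2-b})$ for some $b>0$.

**Theorem 1.2.** *Let $\mu<1/2$, let $\mathcal I$ be the family of groups, and let the parameter set consist of the pairs in $\Theta(\mathcal I,\mu)$ that satisfy (1.3). Under Assumption A, uniformly over this set,*
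$$E\,\ell(\widehat A,A)\le\frac C{\log p},\qquad E\,p^{-1/2}\|\widehat\Sigma_e-\Sigma_e\|_F\le\frac C{\log^2p}.$$

The next theorem shows that the constant $1/2$ and both rates are optimal.

**Theorem 1.3.** *Let the members of $\mathcal I$ have size at most $\sqrt N$. Restrict $\Theta(\mathcal I,\mu)$ to noise with independent Gaussian entries whose variances lie in $[1/2,1]$. For all large $p$ the following hold.*

1. *If $\mu>1/2$, the minimax risk for the loss $\ell$ is at least $c$.*
2. *If $\mu>0$, the minimax risk for $\ell$ is at least $c/\log p$, even when all variances are known to equal 1.*
3. *If $\mu>0$, the minimax risk for $\Sigma_e$ in the loss above is at least $c/\log^2p$, even when the variances are known to be equal.*

**Remark 1.2.** Strong factors can be allowed. Suppose that $r_p$ singular values of $A$ exceed $K$, and let $A^\circ$ be obtained by capping them at $K$. The resolvents of $A$ and $A^\circ$ differ by a matrix of rank at most $2r_p$, so $D(A^\circ,\Sigma)\le D(A,\Sigma)+C\sqrt{r_p/N}$. The proofs then give Theorem 1.1 for $A^\circ$ if $r_p=o(p)$, and Theorem 1.2 if $r_p\le p^{1-a}$.

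### 1.5. Application to pre-averaged returns

In this subsection $n$ is the number of observation times, and $m$ is the number of columns. Let the observed log prices be
$$\mathbf Y_{i/n}=\mathbf X^c_{i/n}+\int_0^{i/n}\boldsymbol\Theta_t\,d\mathbf W_t+\boldsymbol\varepsilon_i,$$
where $\mathbf X^c$ is the common component and $\mathbf W$ is a Brownian motion. As in Xia and Zheng (2014), take $k=\lfloor\theta\sqrt n\rfloor$ and $m=\lfloor n/(2k)\rfloor$, with $p/m\to y\in(0,\infty)$. For a process $\mathbf V$, set
$$\overline{\mathbf V}_j=\frac1k\sum_{l=0}^{k-1}\mathbf V_{((j-1)k+l)/n},\qquad \Delta\overline{\mathbf V}_{2j}=\overline{\mathbf V}_{2j}-\overline{\mathbf V}_{2j-1}.$$
Let $Y$ and $A$ have columns $\Delta\overline{\mathbf Y}_{2j}$ and $\Delta\overline{\mathbf X}{}^c_{2j}$, $j\le m$.

**Corollary 1.1.** *Suppose that $(\mathbf X^c,\boldsymbol\Theta)$, $\mathbf W$ and $(\boldsymbol\varepsilon_i)$ are independent, that the absolute row sums of $\boldsymbol\Theta_t\boldsymbol\Theta_t^T$ are at most $K$, and that the array $(\boldsymbol\varepsilon_i)$ satisfies Assumption A. If $A$ satisfies the signal conditions of Theorem 1.1 with probability tending to one, then the estimator, run with a sufficiently large constant in place of $K$, satisfies $\ell(\widehat A,A)\to0$ in probability.*

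*Proof.* Condition on $(\mathbf X^c,\boldsymbol\Theta)$. The array $\sqrt m(Y-A)$ satisfies (A.i). Since the windows are disjoint, its absolute covariance sums are at most $m(2k/n)K+m(2/k)K=O(1)$. Apply Theorem 1.1. ∎

Thus the first step of the Xia–Zheng procedure can be carried out for the common component without knowing the idiosyncratic covolatility, its sparsity pattern, or the covariance of the microstructure noise.

Theorem 1.1 is proved in Section 2, and Section 3 concludes. The Appendix proves Proposition 2.1 and Theorems 1.2 and 1.3.

## 2. Proofs

Theorem 1.1 follows from two propositions. The first says that the true pair has small discrepancy. The second says that two incoherent explanations of the same data must involve the same noise effect.

We repeatedly use the following facts. If $\Re\Omega\ge\eta$ and $\Re\Omega'\ge\eta'$, then $G=G_A(\Omega)$ satisfies $\|G\|\le1/\eta$ and $\Re G\ge\eta G^*G$, and
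$$\|G_A(\Omega)-G_{A'}(\Omega')\|_2\le\frac{\|\Omega-\Omega'\|_2+\|H_A-H_{A'}\|_2}{\eta\eta'}. \tag{2.1}$$

### 2.1. Preliminary results

**Proposition 2.1.** *Under Assumption A, for every signal $A$, the true pair satisfies $E\,D(A,\Sigma)\le CN^{-1/16}$.*

For a fixed $\Omega$ this is a form of the matrix Dyson equation; see Ajanki, Erdős and Krüger (2019) and Bandeira, Boedihardjo and van Handel (2023). We need it uniformly over all sparse patterns, because the pattern of $\widehat\Sigma$ depends on the data.

Suppose that all rows and columns of a matrix $Z$ have $\ell^1$ norm at most $L$. Let $Z^{[d]}$ retain the entries of modulus at least $L/d$. Then $Z^{[d]}$ has at most $d$ nonzero entries per row and column, and
$$\|Z\|\le L,\qquad\|Z^{[d]}\|\le L,\qquad\|Z-Z^{[d]}\|_2\le L/\sqrt d. \tag{2.2}$$
Put $K_1=2K(K+1)$ and $R_0=2K_1+2$.

**Lemma 2.1.** *Let $\mathcal S=\mathcal S_\Sigma$, where $\Sigma$ satisfies (A.ii). Then $\mathcal S(X^*)=\mathcal S(X)^*$ and $\tau(U\mathcal S(X))=\tau(\mathcal S(U)X)$. All rows and columns of $\mathcal S(X)$ have $\ell^1$ norm at most $K_1\|X\|_2$. Moreover,*
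$$\|\mathcal S(X)\|_2\le K_1\big(\|X\|_{\mathcal T}+N^{-1/4}\|X\|_2\big). \tag{2.3}$$

*Proof.* The two identities are immediate. For each row $i$,
$$\sum_l|\mathcal S(X)_{il}|\le\sum_j\max_k|X_{jk}|\sum_{k,l}|EW_{ij}W_{kl}|\le\frac{2K}n\,N\|X\|_2 .$$
Columns are treated in the same way. For (2.3), take $\|U\|_2\le1$ and apply (2.2) to $\mathcal S(U)$, with $d=\sqrt N$, in $\tau(\mathcal S(U)X)$. ∎

The next lemma eliminates the data from the comparison of two candidates.

**Lemma 2.2.** *Let $(A,\Sigma)$ and $(A',\Sigma')$ satisfy (A.ii) and have discrepancy at most $\delta$, where $\delta\ge N^{-1/4}$. Write $\mathcal S,\mathcal S'$ for their maps. If $\Xi$ has at most $\sqrt N$ nonzero entries per row and column, $\Re\Xi\ge R_0$ and $\|\Xi\|\le N$, then*
$$\big\|G_A(\Xi)-G_{A'}\big(\Xi+(\mathcal S'-\mathcal S)(G_A(\Xi))\big)\big\|_{\mathcal T}\le C\delta .$$

*Proof.* Let $G=G_A(\Xi)$. The rows and columns of $\mathcal S(G)$ and $\mathcal S'(G)$ have $\ell^1$ norm at most $1/2$. Hence $\Omega=\Xi-\mathcal S(G)^{[\sqrt N]}$ belongs to $\mathcal K$. Put $X=G_Y(\Omega)-G$. For a matrix $e$ with $\|e\|_2\le\delta$,
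$$\Omega+\mathcal S(G_Y(\Omega))=\Xi+\mathcal S(X)+e,$$
$$\Omega+\mathcal S'(G_Y(\Omega))=\Xi+(\mathcal S'-\mathcal S)(G)+\mathcal S'(X)+e .$$
The first identity, (2.1) and (2.3) give
$$\|X\|_{\mathcal T}\le\delta+R_0^{-1}(\|\mathcal S(X)\|_2+\delta)\le C\delta+\tfrac12\|X\|_{\mathcal T}.$$
So $\|X\|_{\mathcal T}\le C\delta$, and $\|\mathcal S'(X)\|_2\le C\delta$ by (2.3). The second identity, (2.1) and $D(A',\Sigma')\le\delta$ finish the proof. ∎

### 2.2. A rigidity result

Let $\mathcal M$ be a von Neumann algebra with a faithful normal tracial state $\tau$. Let $\mathcal B$ be a unital von Neumann subalgebra, with trace-preserving conditional expectation $\mathcal E$. Let $H,H'\in\mathcal M$ be self-adjoint with norm at most $K$, and put
$$m(\xi)=\mathcal E(\xi+iH)^{-1},\qquad m'(\xi)=\mathcal E(\xi+iH')^{-1}.$$
Primes never denote derivatives. Let $\Delta:\mathcal B\to\mathcal B$ be linear, with
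$$\Delta(x^*)=\Delta(x)^*,\qquad\tau(x\Delta(y))=\tau(\Delta(x)y),\qquad\|\Delta(x)\|\le2K_1\|x\|_2. \tag{2.4}$$

**Proposition 2.2.** *Suppose that there are projections $P,P'\in\mathcal M$ with $PH=H$, $P'H'=H'$, $\mathcal EP\le\mu$ and $\mathcal EP'\le\mu$, where $\mu<1/2$. There is a constant $R\ge2R_0$, depending only on $K$, such that the following holds. Assume that*
$$\|m(\xi)-m'(\xi+\Delta m(\xi))\|_2\le\delta \tag{2.5}$$
*for all $\xi\in\mathcal B$ with $\|\xi-R\|\le R/2$.*

1. *If $\delta=0$, then $\Delta=0$.*
2. *Suppose that $0<\delta\le1/2$ and that $\mathcal B$ has a central projection $\Pi$ such that $2\Pi-1$ anticommutes with $H$ and $H'$. Suppose also that $\Delta$ maps each of $\Pi\mathcal B$ and $(1-\Pi)\mathcal B$ into the other. Then $\|\Delta x\|_2\le C\|x\|_2/\log^2(1/\delta)$ for all $x\in\mathcal B$.*

Incoherence is informative near $\xi=0$, whereas (2.5) is known only far from 0. We cannot simply continue (2.5) toward 0, because $\Delta$ has no sign and $\xi+\Delta m(\xi)$ may leave the half-plane. The free sum of $H$ and $H'$ provides a parametrization that is analytic on the whole half-plane.

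We use the following subordination theorem of Voiculescu (2000), which extends Biane (1998); see also Belinschi, Mai and Speicher (2017). We state it after rotating the upper half-plane to the right half-plane.

> Let $H,H'$ be self-adjoint and free over $\mathcal B$ in a tracial von Neumann algebra. Let $\mathcal E_1$ be the trace-preserving conditional expectation onto the von Neumann algebra generated by $\mathcal B$ and $H$. There is a holomorphic self-map $\omega$ of $\{t\in\mathcal B:\Re t\text{ is positive and invertible}\}$ such that $\mathcal E_1(t+i(H+H'))^{-1}=(\omega(t)+iH)^{-1}$.

*Proof of Proposition 2.2.* Form the tracial amalgamated free product $\mathcal N=\mathcal M*_{\mathcal B}\mathcal M$; see Brown and Ozawa (2008). Place $H,P$ in the first copy and $H',P'$ in the second. This changes neither $m$ nor $m'$. Let $S=H+H'$, and let $Q_S$ be the projection onto $\ker S$.

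**Step (i): the two ranges are transversal.** We use a first-letter decomposition, in the spirit of Avitzour (1982). Write $L^2(\mathcal N)=L_0\oplus L_1\oplus L_2$. Here $L_0=L^2(\mathcal B)$, and $L_j$ is the closed span of the alternating words in $\mathcal E$-centered letters whose first letter lies in copy $j$.

If $v\in L_0\oplus L_2$, then $(P-\mathcal EP)v\in L_1$. Hence $\|Pv\|_2^2=\langle(\mathcal EP)v,v\rangle\le\mu\|v\|_2^2$. By duality, every $u=u_0+u_1+u_2$ in the range of $P$ satisfies $\|u_0+u_2\|_2^2\le\mu\|u\|_2^2$. The same holds for $u'$ in the range of $P'$, with the indices 1 and 2 exchanged.

The component of $u+u'$ orthogonal to $L_0$ is $(u_1+u_2')+(u_2+u_1')$. Therefore, for every $b\in L_0$,
$$\|u+u'-b\|_2\ge\big(\sqrt{1-\mu}-\sqrt\mu\big)\big(\|u\|_2^2+\|u'\|_2^2\big)^{1/2}.$$
Take $u=Hv$ and $u'=H'v$ for an arbitrary $v\in L^2(\mathcal N)$. With $b=0$ we get $\|Hv\|_2+\|H'v\|_2\le C\|Sv\|_2$. With general $b$ we get $\|Sv\|_2\le C\|Sv-b\|_2$, and so $\|b\|_2\le C\|Sv-b\|_2$. The infimum of $\|Sv-b\|_2$ over $v$ is $\|Q_Sb\|_2$. Thus
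$$H^2+H'^2\le CS^2,\qquad\mathcal EQ_S\ge c. \tag{2.6}$$

**Step (ii): bounds on the subordination functions.** Let $G(t)=(t+iS)^{-1}$ and $g=\mathcal EG$. Let $\omega,\omega'$ be the subordination functions of $H,H'$. Then
$$g=m(\omega)=m'(\omega'),\qquad\omega g=1-i\mathcal E(HG),\qquad\omega'g=1-i\mathcal E(H'G).$$
Since $tg+i\mathcal E(SG)=1$, it follows that
$$\omega+\omega'=t+g^{-1},\qquad\omega-t=i\mathcal E(H'G)g^{-1},\qquad\omega'-t=i\mathcal E(HG)g^{-1}. \tag{2.7}$$

Take a scalar $t=z$ with $\Re z>0$, and put $\rho=|z|/\Re z$. We have $\Re G\ge|z|^{-2}(\Re z)Q_S$ and $\|SG\|\le2\rho$. By (2.6) and (2.7),
$$\|g^{-1}\|+\|\omega\|+\|\omega'\|\le C\rho^3\,\Re z. \tag{2.8}$$

A dot will denote the derivative at $t=z$ in a direction $y\in\mathcal B$. With $G_1=(\omega+iH)^{-1}$, subordination gives $\mathcal E_1(GyG)=G_1\dot\omega G_1$. Let $Q=1-P$. Since $Q\omega G_1=Q=G_1\omega Q$,
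$$Q\dot\omega Q=Q\omega\,\mathcal E_1(GyG)\,\omega Q .$$
For every $b\in\mathcal B$,
$$\|QbQ\|_2^2\ge\|b\|_2^2-\|Pb\|_2^2-\|bP\|_2^2\ge(1-2\mu)\|b\|_2^2 .$$
Apply this to $b=\dot\omega$, and argue likewise for $\dot\omega'$. With (2.8) we obtain
$$\|\dot\omega\|_2+\|\dot\omega'\|_2\le C\rho^6(\Re z)^2\|GyG\|_2\le C_1\rho^6\|y\|_2. \tag{2.9}$$

Differentiating (2.7) gives $y=\dot\omega+\dot\omega'+g^{-1}\dot g\,g^{-1}$, where $\dot g=-\mathcal E(GyG)$. For real $z=\eta$, (2.8) and (2.9) therefore imply $\|y\|_2\le C\eta^2\|GyG\|_2$. As $\eta\downarrow0$, the contractions $\eta G(\eta)$ converge to $Q_S$ in $\|\cdot\|_2$. Hence
$$\|Q_SyQ_S\|_2^2\ge c_1\|y\|_2^2. \tag{2.10}$$

**Step (iii): the relation far from zero.** The function
$$\Phi(t)=\omega'(t)-\omega(t)-\Delta g(t)$$
is holomorphic on the whole half-plane. Let $\|t-R\|\le2$. As $R\to\infty$, we have $RG=1+O(1/R)$, with constants depending only on $K$. By (2.7), the elements $\omega$, $\omega'$ and $\omega+\Delta g$ lie within $O(1)$ of $R$.

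For any two such elements $\xi,\tilde\xi$, the resolvent identity gives
$$\big\|R^2(m'(\xi)-m'(\tilde\xi))-(\tilde\xi-\xi)\big\|_2\le O(1/R)\,\|\xi-\tilde\xi\|_2 .$$
Fix $R\ge 2R_0$ so large that the factor $O(1/R)$ is at most $1/2$ and $\|\omega-R\|\le R/2$. Since $m'(\omega')=m(\omega)$, hypothesis (2.5) at $\xi=\omega$ yields
$$\|\Phi(t)\|_2\le2R^2\delta\qquad(\|t-R\|\le2). \tag{2.11}$$

**Step (iv): continuation toward zero.** Let $x\in\mathcal B$ be self-adjoint with $\|x\|_2=1$ and $\sigma:=\|\Delta x\|_2>0$. Choose the direction $y=\Delta x/\sigma$. It is self-adjoint, with $\|y\|_2=1$ and $\|y\|\le2K_1/\sigma$. By (2.4),
$$F(z):=\tau(x\dot\Phi(z))=\tau\big(x(\dot\omega'-\dot\omega)\big)+\sigma\,\tau(yGyG).$$
The first term is at most $C_1\rho^6$ in modulus, and the second is at most $\sigma/(\Re z)^2$. Cauchy's estimate and (2.11) give $|F(z)|\le C\delta/\sigma$ for $|z-R|\le1$.

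If $\delta=0$, then $F\equiv0$. But $\eta^2F(\eta)\to\sigma\|Q_SyQ_S\|_2^2>0$ as $\eta\downarrow0$. This contradiction proves part 1.

For part 2, it suffices to consider $x$ in $\Pi\mathcal B$ or in $(1-\Pi)\mathcal B$. Then $y$ lies in the other corner. The compression of $G(\eta)$ to either corner equals that of $T/\eta$, where $T=\eta^2(\eta^2+S^2)^{-1}\ge Q_S$. Thus, by (2.10),
$$\tau(yG(\eta)yG(\eta))=\eta^{-2}\tau(yTyT)\ge\eta^{-2}\tau(yQ_SyQ_S)\ge c_1\eta^{-2}.$$
Choose $\eta^2=c_1\sigma/(C_1+1)$. Since $\sigma\le2K_1$, we may enlarge $C_1$ to ensure $\eta\le1$. Then $|F(\eta)|\ge1$.

The function $(\eta/z)^6F(z)$ is bounded by $C$ on $\Re z>\eta/2$. The map $w=(z-R)/(z+R-\eta)$ sends this half-plane onto the unit disc, with $|w(\eta)|=1-\eta/R$. The disc $|w|\le1/(2R+1)$ corresponds to a subset of $|z-R|\le1$.

If $\sigma\ge\sqrt\delta$, Hadamard's three circles theorem gives $1\le C(\delta/\sigma)^{c\eta}\le C\delta^{c\eta/2}$. Hence $\sqrt\sigma\le C/\log(1/\delta)$. If $\sigma<\sqrt\delta$, the same bound is trivial. ∎

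### 2.3. Proof of Theorem 1.1

By Proposition 2.1, with probability at least $1-CN^{-1/32}$,
$$D(\widehat A,\widehat\Sigma)\le D(A,\Sigma)\le N^{-1/32}. \tag{2.12}$$
Both losses are bounded, so it suffices to prove a deterministic statement. Let $(A_p,\Sigma_p)$ and $(A_p',\Sigma_p')$ belong to $\Theta(\mathcal I,\mu)$, and suppose that their discrepancies from the same matrices $Y_p$ tend to 0. We claim that both losses between them tend to 0.

If not, pass to a subsequence on which the sum of the losses is bounded away from 0, and fix a free ultrafilter on it. Let $\mathcal M$ be the tracial ultraproduct of the matrix algebras, that is, norm-bounded sequences modulo those with $\|\cdot\|_2\to0$ along the ultrafilter. It is a tracial von Neumann algebra (Brown and Ozawa, 2008). Let $H,H',P,P'$ be the classes of $H_{A_p}$, $H_{A_p'}$ and their range projections.

Call a norm-bounded sequence *sparse* if the number of nonzero entries per row and column is bounded in $p$. The classes of sparse sequences form a unital $*$-algebra $\mathcal B_0$. Let $\mathcal B$ be its weak closure. We check the hypotheses of Proposition 2.2.

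*Incoherence.* Since $d_p\to\infty$, Definition 1.1 eventually applies to every column of a sparse sequence. Hence $\|Pb\|_2^2\le\mu\|b\|_2^2$ on $\mathcal B_0$, and by density on $\mathcal B$. This means $\mathcal EP\le\mu$. Likewise $\mathcal EP'\le\mu$.

*The map $\Delta$.* By Lemma 2.1, $\mathcal S$ and $\mathcal S'$ induce maps on $\mathcal M$. By (2.2), their values are bounded $\|\cdot\|_2$-limits of elements of $\mathcal B_0$, so they lie in $\mathcal B$. Consequently
$$\tau(U\mathcal S(X))=\tau(\mathcal S(U)\mathcal EX)=\tau(U\mathcal S(\mathcal EX))$$
for all $U$. So $\mathcal S=\mathcal S\circ\mathcal E$, and likewise for $\mathcal S'$. The restriction $\Delta$ of $\mathcal S'-\mathcal S$ to $\mathcal B$ satisfies (2.4).

*The relation (2.5).* Let $\xi=R+b$, where $b$ is represented by a sparse sequence whose terms all have norm at most $R/2$. By Lemma 2.2,
$$(\xi+iH)^{-1}-(\xi+\Delta m(\xi)+iH')^{-1}$$
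is orthogonal to $\mathcal B_0$. This is (2.5) with $\delta=0$.

Such elements $b$ are $\|\cdot\|_2$-dense in the ball of radius $R/2$ of $\mathcal B$. Indeed, by Kaplansky's theorem it suffices to approximate $b\in\mathcal B_0$ in that ball. Let $(b_p)$ be a sparse representative, and let $\phi(s)=\min\{1,R/(2\sqrt s)\}$. The sequence $b_p\phi(b_p^*b_p)$ represents $b$ and has norms at most $R/2$. Approximating $\phi$ uniformly by a polynomial, and rescaling slightly, restores sparsity and keeps the norm bound. By (2.1), the relation extends to the whole ball.

Proposition 2.2 now gives $\Delta=0$. Therefore $m=m'$ near $R$, so $H$ and $H'$ have the same Stieltjes transform and the same spectral law. All spectra lie in $[-K,K]$. Hence the Wasserstein distance between the spectral laws of $H_{A_p}$ and $H_{A_p'}$ tends to 0 along the ultrafilter. That distance equals $(2p/N)\,\ell(A_p,A_p')$.

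Finally, the upper left block of $\mathcal S(1)$ is $\Sigma_e$, so $\Delta(1)=0$ shows that the second loss also tends to 0 along the ultrafilter. This contradicts the choice of the subsequence. ∎

## 3. Conclusion

For a single observation of (1.1), with $p\asymp n$, a bounded signal and noise satisfying Assumption A, we have shown the following.

- The signal spectrum and the cross-sectional noise covariance are consistently estimable under incoherence with $\mu<1/2$, although the pattern of dependence is unknown.
- The constant $1/2$ cannot be increased.
- When the noise nearly decouples over known cells, not knowing it costs only a constant factor in the minimax risk for the singular values.

We leave open the boundary case $\mu=1/2$, the rate when the pattern is unknown, and the construction of a polynomial-time estimator.

## Appendix A. Proofs

### A.1. Proof of Proposition 2.1

Our bounds do not depend on the number of variables $\zeta_\alpha$, so by approximation we may take it to be finite. Write $W=\sum_\alpha\zeta_\alpha B_\alpha$. The matrix $(c_{ij,\alpha})$ has squared spectral norm $\|\Sigma\|\le K$. Hence the map $\zeta\mapsto W$ is $C/N$-Lipschitz from the Euclidean norm to $\|\cdot\|_2$, and
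$$\mathcal S(X)=\sum_\alpha B_\alpha XB_\alpha,\qquad\|B_\alpha\|\le CN^{-1/2},\qquad\sum_\alpha\|B_\alpha\|_2^2\le C .$$
Let $G=G_Y(\Omega)$ and $\bar G=EG$.

**Step (i): uniform concentration.** We show that
$$E\sup_{\Omega\in\mathcal K}\|G-\bar G\|_{\mathcal T}\le CN^{-1/16}. \tag{A.1}$$
Truncate each $\zeta_\alpha$ at $T=N^{1/8}$ and center it again. The removed part has variance at most $K/T$. By (2.1), this changes the left side of (A.1) by at most $CT^{-1/2}$. So in this step we may assume $|\zeta_\alpha|\le2T$.

Talagrand's (1995) inequality states that a convex $L$-Lipschitz function of such independent variables deviates from its mean by more than $s$ with probability at most $C\exp(-cs^2/(LT)^2)$. In particular, $E(\|W\|_2-C_0)_+\le C/N$ for a suitable constant $C_0$.

Fix $\Omega\in\mathcal K$ and $Z\in\mathcal T$ with $\|Z\|\le1$, and let $f(W)=\Re\tau(ZG)$. With respect to $\|\cdot\|_2$, its first and second derivatives are bounded by 1 and 2. On the ball $\|W\|_2\le C_0$, it is therefore the difference of the convex $C$-Lipschitz functions $f+\|\cdot\|_2^2$ and $\|\cdot\|_2^2$.

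Extend both functions to the whole space by taking suprema of their tangent planes on the ball. The difference $\tilde f$ of the extensions satisfies $|f-\tilde f|\le C(\|W\|_2-C_0)_+$, and $\tilde f-E\tilde f$ is sub-Gaussian with scale $CT/N$.

The pairs $(\Omega,Z)$ have a $1/N$-net in $\|\cdot\|_2$ of log-cardinality at most $CN^{3/2}\log N$: choose the supports first and then the values. Also $f$ is Lipschitz in $(\Omega,Z)$. The expected supremum of $|f-Ef|$ is thus at most $CTN^{-1/4}\sqrt{\log N}+C/N$. This proves (A.1).

**Step (ii): the mean.** Return to the original variables. Put $G_0=G_A(\Omega+\mathcal S(\bar G))$ and $U=ZG_0$, so that $\|U\|\le1$. The resolvent identity gives
$$\tau(Z(G-G_0))=\tau(U\mathcal S(\bar G)G)-\sum_\alpha\zeta_\alpha\varphi_\alpha,\qquad\varphi_\alpha=i\tau(UB_\alpha G).$$
We have $\partial_\alpha\varphi_\alpha=\tau(UB_\alpha GB_\alpha G)$ and $|\partial_\alpha^2\varphi_\alpha|\le2\|B_\alpha\|\|B_\alpha\|_2^2$. Taylor expansion in $\zeta_\alpha$ yields
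$$|E\zeta_\alpha\varphi_\alpha-E\partial_\alpha\varphi_\alpha|\le C\|B_\alpha\|\|B_\alpha\|_2^2 .$$
Summing over $\alpha$, we obtain
$$\|\bar G-G_0\|_{\mathcal T}\le E\|\mathcal S(G-\bar G)\|_2+CN^{-1/2}.$$
By (2.1), replacing $\mathcal S(\bar G)$ by $\mathcal S(G)$ in $G_0$ costs at most $\|\mathcal S(G-\bar G)\|_2$. Now (2.3) and (A.1) complete the proof. ∎

### A.2. Proof of Theorem 1.2

We may assume that $p$ is large and work on the event (2.12). Write $(A',\Sigma')=(\widehat A,\widehat\Sigma)$, $H=H_A$ and $H'=H_{A'}$. Let $\mathcal B$ be the algebra of block-diagonal matrices defined by the groups, so that $\mathcal E$ deletes the entries outside the blocks. Let $\Delta$ be the restriction of $\mathcal E(\mathcal S'-\mathcal S)$ to $\mathcal B$.

**Step (i): the noise.** Split $\Sigma$ into its within-cell and between-cell parts, and write $\mathcal S=\mathcal S^{\rm in}+\mathcal S^{\rm out}$ accordingly. The $\ell^1$ bound of Lemma 2.1 holds for each part. Let $\|X\|\le1$.

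- The entries of $\mathcal S^{\rm out}(X)$ are bounded by $K_1$. By (1.3), their moduli sum to at most $Cp^{1-a}$.
- The two diagonal corners of $\mathcal S^{\rm in}(X)$ belong to $\mathcal B$.
- An entry in an off-diagonal corner of $\mathcal S^{\rm in}(X)$ is bounded by $n^{-1}\sum_{j,k}|\Sigma_{ij,kl}|$, where $j$ runs over the group of $l$. This is at most $K\sqrt N/n$.

Hence $\|(1-\mathcal E)\mathcal S(X)\|_2\le Cp^{-c}$. Apply this bound to the bounded matrix $U=\mathcal S(X-\mathcal EX)^*$. It gives
$$\|\mathcal S(X-\mathcal EX)\|_2^2=\tau\big(X\,(1-\mathcal E)\mathcal S(U)\big)\le Cp^{-c}.$$
The same holds for $\mathcal S'$. Decreasing $c$, we get $\|(\mathcal S'-\mathcal S)(X)-\Delta(\mathcal EX)\|_2\le Cp^{-c}$.

Since $\|\mathcal EX\|_2^2\le\|X\|\|X\|_{\mathcal T}$, Lemma 2.2 now gives
$$\|m(\xi)-m'(\xi+\Delta m(\xi))\|_2\le\delta:=Cp^{-c} \tag{A.2}$$
for all $\xi\in\mathcal B$ with $\Re\xi\ge R_0$ and $\|\xi\|\le N$.

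Incoherence over the groups means $\mathcal EP,\mathcal EP'\le\mu$. Part 2 of Proposition 2.2 applies, with $\Pi$ the projection onto the first $p$ coordinates. Therefore
$$\sigma:=\sup_{\|x\|_2\le1}\|\Delta x\|_2\le C/\log^2p .$$
Taking $X=1$ proves the bound for $\Sigma_e$.

**Step (ii): an analytic correction.** Let $\eta=C_2/\log p$, with $C_2$ so large that $\eta^2\ge4\sigma$. We construct a curve along which both arguments in (A.2) have real part at least $\Re z$, for all $\Re z>\eta$.

For functions on the line $\Re z=\eta$, write $[\![f]\!]^2=\int\|f(\eta+is)\|_2^2\,ds$. We use the same notation for the Hardy space norm on $\Re z>\eta$.

If $\Xi(z)$ is analytic on this half-plane and $\Re\Xi(z)\ge\Re z$, then
$$[\![G_A(\Xi)]\!]^2\le\pi/\eta, \tag{A.3}$$
and likewise for $A'$. Indeed, $\Re\tau(G_A(\Xi))$ is a positive harmonic function bounded by $1/\Re z$. By the Herglotz representation, its integral over each vertical line is at most $\pi$. It also dominates $\eta\|G_A(\Xi)\|_2^2$.

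For a square-integrable $f$ with positive semidefinite values in $\mathcal B$, define
$$u_f(z)=\frac1\pi\int\frac{f(\eta+is)}{z-\eta-is}\,ds .$$
Its real part is the Poisson integral of $f$. By Plancherel's theorem, $[\![u_f-u_{\tilde f}]\!]\le2[\![f-\tilde f]\!]$. On boundary values, consider the map
$$f\longmapsto\big|\Re\,\Delta m(z+u_f)\big| .$$
The absolute value is 1-Lipschitz in $\|\cdot\|_2$ on Hermitian matrices. By (A.3) the image has norm at most $\sigma\sqrt{\pi/\eta}$, and by (2.1) the map has Lipschitz constant at most $2\sigma/\eta^2\le1/2$. Let $f$ be its fixed point, and set
$$u=u_f,\qquad\xi=z+u,\qquad v=\Delta m(\xi),\qquad\xi'=z+u+v .$$
On the boundary $\Re v\ge-f$. Taking Poisson integrals, we get $\Re u\ge0$ and $\Re(u+v)\ge0$ throughout the half-plane. Moreover,
$$[\![u]\!]+[\![v]\!]\le C\sigma\eta^{-1/2}. \tag{A.4}$$
By (2.4) and (A.3), $\int\|f\|^2ds\le C/\eta$. Hence $\|u\|+\|v\|\le C\eta^{-1/2}$ on $\Re z\ge R-1$. By Cauchy's estimate, $\|\partial_z\xi'\|\le C\eta^{-1/2}$ on $\Re z=R$.

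**Step (iii): the spectrum.** Let $L(\Xi)$ be an analytic branch of $N^{-1}\log\det(\Xi+iH)$ on $\Re\Xi>0$, and define $L'$ likewise. Put
$$\Psi(z)=L(\xi)-L(z)-L'(\xi')+L'(z)+\tfrac12\tau(m(\xi)v).$$
We have $L(\xi)-L(z)=\int_0^1\tau(u\,G_A(z+su))\,ds$, and similarly for $L'$. By (A.3), (A.4) and the Cauchy–Schwarz inequality, the integral of $|\Psi|$ over any vertical line in $\Re z>\eta$ is at most $C\sigma/\eta\le C\eta$. Also $\Psi$ is bounded on $\Re z\ge2\eta$. Differentiating, and using the symmetry of $\Delta$, gives
$$\tau(m(z))-\tau(m'(z))=\tau\big(\partial_z\xi'\,(m(\xi)-m'(\xi'))\big)-\partial_z\Psi. \tag{A.5}$$

Let $\phi$ be 1-Lipschitz on $[-K,K]$ with $\phi(0)=0$. Extend it to a 1-Lipschitz function supported in $[-2K,2K]$. Let $q=\phi*\eta^{-1}\psi(\cdot/\eta)$, where $\psi$ is a real Schwartz function with integral 1 and Fourier transform supported in $[-1,1]$. Then $q$ is entire, and for real $x$ and $0\le y\le R$,
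$$|q(x)-\phi(x)|\le C\eta,\qquad|\partial q(x-2i\eta)|\le C,\qquad|q(x-iy)|+|\partial q(x-iy)|\le\frac{Ce^{R/\eta}}{1+x^2}.$$
Cauchy's formula and the symmetry of the spectrum of $H$ give
$$\tau(q(H))=\frac1\pi\Re\int q(x-iR)\,\tau(m(R+ix))\,dx,$$
and likewise for $H'$. Subtract these formulas and insert (A.5).

For the first term of (A.5), use (A.2) when $|x|\le N/2$ and the trivial bound otherwise. Its contribution is at most $Ce^{R/\eta}\eta^{-1/2}(\delta+1/N)$, which is $O(\eta)$ if $C_2$ is large enough.

For the second term, integrate by parts and move the contour to $\Re z=2\eta$. Its contribution is at most $C\eta$.

Thus $|\tau(\phi(H))-\tau(\phi(H'))|\le C\eta$ for every such $\phi$. Kantorovich duality gives $\ell(A,A')\le C/\log p$. ∎

### A.3. Proof of Theorem 1.3

We use Le Cam's method in the following form. Suppose that two priors put mass $1-o(1)$ on subsets of the parameter set at mutual distance at least $\epsilon$, and that the two resulting laws of $Y$ have total variation distance $o(1)$. Then the minimax risk is at least $\epsilon/5$ for large $p$. We also use the standard fact that, for $r\le n/4$, an $r\times n$ matrix of independent $N(0,1/n)$ entries has all singular values in $[1/3,5/3]$ with probability $1-o(1)$.

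**Part 1.** Let $r=\lfloor\min(p,n)/4\rfloor$. Let $F$ be an $r\times n$ Gaussian matrix as above, and let $O$ be an independent Haar orthogonal $r\times r$ matrix. For $\lambda$ near 1, put $b_1=\lambda/2$, $b_2=1/(2\lambda)$ and
$$A=\begin{pmatrix}b_1F\\b_2OF\\0\end{pmatrix}.$$
Give the noise the variances $1-b_1^2$, $1-b_2^2$ and $1$ on the three groups of rows. Given $O$, the columns of $Y$ are i.i.d. Gaussian, and their covariance depends on $b_1,b_2$ only through $b_1b_2=1/4$. So the law of $Y$ does not depend on $\lambda$.

On the first $2r$ coordinates, the projection onto the column space is
$$\frac1{b_1^2+b_2^2}\begin{pmatrix}b_1^2&b_1b_2O^T\\b_1b_2O&b_2^2\end{pmatrix}.$$
By the net argument of Remark 1.1, the submatrices of $O$ with at most $\sqrt N$ rows and columns have norm $o_P(1)$, uniformly. The row space is uniformly distributed and has dimension at most $n/4$.

Since $\mu>1/2$, the signal is admissible with probability $1-o(1)$, both for $\lambda=1$ and for some fixed $\lambda>1$. Finally, $\|A\|_F^2/r\to b_1^2+b_2^2$ in probability, and this limit differs in the two cases. The two priors therefore concentrate on sets at $\ell$-distance at least $c$.

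**Parts 2 and 3.** We use priors with matching moments, as in Cai and Low (2011). Fix $\alpha=\min\{\mu,1/2\}/(4K)$ and $\theta=1/(16\sqrt K)$. Let $J=\lceil2\log_2p\rceil$ and $\gamma=\beta\theta/J^2$, where $\beta\in(0,1)$ is a small constant.

Let $x_j=\theta\sin^2(j\pi/2J)$ for $0\le j\le J$. Let $w_j$ be the value at $-\gamma$ of the $j$th Lagrange basis polynomial for these nodes. Then $w_j$ has sign $(-1)^j$, $w_0\ge1$ and $\sum_jw_j=1$. With $T_J$ the Chebyshev polynomial,
$$\sum_j|w_j|=T_J(1+2\beta/J^2)\le\cosh(2\sqrt\beta).$$
Put $M=\sum_{j\text{ even}}w_j$, and choose $\beta$ so small that $1/M\ge1-\alpha$. The probability measures
$$\nu_0=\frac1M\Big(\delta_{-\gamma}+\sum_{j\text{ odd}}|w_j|\delta_{x_j}\Big),\qquad\nu_1=\frac1M\sum_{j\text{ even}}w_j\delta_{x_j}$$
have the same first $J$ moments. For $h=0,1$, define a law $\pi_h$ and a noise variance $v_h$ as follows.

- For part 2, $\pi_h$ is the law of $1+\gamma+x$ with $x\sim(1-\alpha)\delta_{-\gamma}+\alpha\nu_h$, and $v_0=v_1=1$.
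- For part 3, $\pi_h$ is the law of $1+x$ with $x\sim\nu_h$, and $v_0=1-\gamma$, $v_1=1$.

Under prior $h$, let $V$ be a $p\times p$ matrix with Haar eigenvectors and i.i.d. eigenvalues drawn from $\pi_h$. Set $A=(V-v_h)^{1/2}F$, where $F$ is $p\times n$ with independent $N(0,1/n)$ entries. Given $V$, the columns of $\sqrt n\,Y$ are i.i.d. $N(0,V)$.

With probability $1-o(1)$, we have $\operatorname{rank}A\le2\alpha p\le n/4$ and $\|A\|\le K$. Given the rank, both singular spaces are uniformly distributed. So $A$ is admissible with probability $1-o(1)$, by Remark 1.1.

In part 3, the two noise covariances are at distance $\gamma\asymp1/\log^2p$. In part 2, the rank divided by $p$ tends to $\alpha(1-1/M)$ under prior 0 and to $\alpha$ under prior 1, up to $o_P(1)$. Under prior 1, all nonzero singular values are at least $\sqrt\gamma/3$ with probability $1-o(1)$. The $\ell$-distance is therefore at least $c\sqrt\gamma\asymp1/\log p$.

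It remains to bound the total variation distance. Change the laws of the eigenvalues from $\pi_0$ to $\pi_1$, one eigenvalue at a time. Each $\pi_h$ has an atom of mass at least $3/4$, and at least half of the other eigenvalues share a law. So, except with probability $e^{-cp}$, at least $p/4$ of them equal one such atom $\lambda_*$.

Reveal the other eigenvalues, and the eigenvectors of those that differ from $\lambda_*$. The data along the revealed directions have the same law under both alternatives and are independent of the rest. On the remaining subspace, of dimension $d\ge p/4$, the covariance is $\lambda_*(1+\vartheta uu^T)$. Here $u$ is uniform on the sphere, $|\vartheta|\le4\theta$, and the two laws of $\vartheta$ have the same first $J$ moments.

Under $\vartheta=0$, the likelihood ratios of $(\vartheta,u)$ and $(\tilde\vartheta,\tilde u)$ have inner product $(1-\vartheta\tilde\vartheta\langle u,\tilde u\rangle^2)^{-n/2}$. With $(x)_l$ the rising factorial, $E\langle u,\tilde u\rangle^{2l}=(1/2)_l/(d/2)_l$. Let $e_l$ be the difference of the $l$th moments of $\vartheta$. The squared $L^2$ distance between the two mixture likelihood ratios is then
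$$\sum_{l>J}\frac{(n/2)_l}{l!}\,\frac{(1/2)_l}{(d/2)_l}\,e_l^2\le4\sum_{l>J}(4K)^l(4\theta)^{2l}\le C4^{-J}.$$
Summing over the $p$ replacements bounds the total variation distance by $Cp(2^{-J}+e^{-cp})=o(1)$. ∎
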